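# Crashing an Activity Network with Multiple Disruptions: How Much Extra Budget Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the crashing of an activity network that can suffer up to $K$ disruptions, whose random times and magnitudes are described by an explicit scenario tree. Each duration is a positive, convex, nonincreasing function of the money spent, and a budget $B$ applies in every scenario. Suppose that an activity in progress can be restarted, or that its crashing can be revised until it ends. We give a decomposition algorithm, polynomial in the size of the network and the tree, whose policy spends at most $12K(1+1/\varepsilon)B$ and has expected span within a factor $1+\varepsilon$ of the best attainable with $B$. Linear growth in $K$ is necessary: for each fixed $K\ge 8$, no polynomial-time algorithm spending at most $KB/8$ achieves any polynomial approximation ratio, unless P = NP. Irrevocable starts lead to a different answer. Under one disruption, a budget of $O(B/\varepsilon)$ gives ratio $2+\varepsilon$. Under two, no constant multiple of $B$ gives any polynomial ratio, unless P = NP.

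## 1 Introduction

Spending money to shorten the activities of a project, known as crashing, is one of the oldest applications of linear programming. Fulkerson (1961) and Kelley (1961) solved the deterministic problem by network flows. With finitely many modes per activity the problem is NP-hard (De et al. 1997), and guarantees often involve two criteria. Skutella (1998) obtains a span within a factor $1/(1-\alpha)$ of optimal by spending $1/\alpha$ times the budget. If no loss of time is allowed, the unique games conjecture rules out every constant cost factor (Svensson 2013).

A disruption changes the data of a plan at a random time. Salmerón et al. (2009) use this idea in sealift scheduling, and Yang and Nagarajan (2022) use it in a multistage convex model of power flow. Klastorin and Mitchell (2013) plan a project against one disruptive event, and Wu et al. (2026) study adversarial delays. The closest work to ours is that of Yang and Morton (2022), who crash a general network in continuous time under a single disruption. They prove NP-hardness, develop a finitely convergent branch-and-cut method, and propose a small number of disruptions as an extension. We know of no earlier performance guarantee for that extension. An activity that starts an instant too late can suffer an arbitrarily long delay, so a rounding method cannot give up time along the way, as Skutella's does.

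In this paper we determine, up to a constant factor, how much extra budget makes the problem with $K$ disruptions tractable. We consider three models. In the *committed* model, which extends the main model of Yang and Morton, an activity cannot be altered after it starts. The *restart* model adds the right to abandon an activity and begin it again, losing the work and money invested. In the *end-time* model, which extends their Appendix A, disruptions and crashing decisions affect an activity until it ends.

Table 1 lists the results. They concern explicit scenario trees and positive, convex, nonincreasing duration functions. Ratios are relative to the best adaptive policy of the same model with budget $B$.

| Model | Disruptions | Budget allowed | Ratio in polynomial time | Theorem |
|---|---|---|---|---|
| restart, end-time | any $K$ | $12K(1+1/\varepsilon)B$ | $1+\varepsilon$ | 10 |
| all three | fixed $K\ge8$ | $KB/8$ | no polynomial ratio | 3 |
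| committed | $1$ | $O(B/\varepsilon)$ | $2+\varepsilon$ | 12 |
| committed | $2$ | $\beta B$, any fixed $\beta$ | no polynomial ratio | 5 |

Table 1: Summary of results, for $0<\varepsilon\le1$. The negative results assume P ≠ NP.

Yang and Morton report similar computational effort for their two models. The table shows that these models separate as soon as a second disruption is possible.

Our algorithm has a master problem with no binary variables, and it does not discretize time. It rests on a new optimality cut. To finish sooner than a suitably funded greedy policy, any other policy must overtake it at one of only $O(K)$ places on a critical path, and overtaking at each place forces a linear inequality on expenditures.

Several ingredients are borrowed. Scaling a fractional solution is the filtering idea of Lin and Vitter (1992). Using a rounding procedure to supply cuts to the ellipsoid method follows Carr et al. (2000). Spreading the permitted loss over stages also appears in Gupta et al. (2013), who obtain a ratio linear in the number of stages for a robust cut problem. For several stochastic covering problems such a dependence can be removed (Byrka and Srinivasan 2018); Theorem 3 shows that here it cannot. The use of cliques and Ramsey's theorem in Theorem 5 is adapted from Chekuri and Khanna (2004).

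Section 2 formulates the models, Section 3 proves the hardness results, and Section 4 gives two small examples. We develop the algorithm in Section 5 and conclude in Section 6.

## 2 Problem Formulation

Nomenclature:

| | |
|---|---|
| *Index sets* | |
| $I,\ \mathcal A$ | activities and precedence arcs of an acyclic network; |
| $\mathcal N$ | nodes of the scenario tree; |
| $\Omega$ | scenarios, i.e., root-to-leaf paths of the tree; |
| *Parameters* | |
| $K\ge1,\ B>0$ | bound on the number of disruptions, and the budget; |
| $p^\omega$ | probability of scenario $\omega$; |
| $[\underline H_u,\bar H_u]$ | time interval of node $u$; |
| $\tau_i^u(c)$ | duration of activity $i$ at node $u$ under expenditure $c$; |
| *Determined by a policy $\pi$* | |
| $c^\pi_{iu}$ | total expenditure on activity $i$ at node $u$; |
| $T^\omega(\pi),\ z(\pi)$ | span in scenario $\omega$, and expected span. |

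The interval of the root begins at time zero, that of a child begins where its parent's ends, and $\bar H_u=\infty$ at a leaf. We write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$.

Every node other than the root is either a *disruption node* or *quiet*. A node has at most one quiet child, which inherits its duration functions and represents the event that nothing happens at time $\bar H_u$. At a disruption node the duration functions may change arbitrarily. Each scenario contains at most $K$ disruption nodes. Any finitely supported distribution of disruption sequences has this form: we divide time, along each history, at the possible times of the next disruption.

All data are rational. Each $\tau_i^u:[0,\infty)\to(0,\infty)$ is convex and nonincreasing. At a rational $c>0$, its value and one subgradient are rational and computable in polynomial time. These assumptions cover the crashing options of Yang and Morton,

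$$\tau_i^u(c)=D_i^u\min\Big\{1-\sum_j e_{ij}x_j:\ \sum_j b_{ij}x_j\le c,\ \sum_j x_j\le1,\ 0\le x_j\le\bar x_{ij}\Big\},$$

provided that no duration can reach zero. We call an instance *simple* if there is one option per activity and disruptions only cause delays; that is,

$$\tau_i^u(c)=D_i^u\big(1-e_i\min\{c/b_i,1\}\big),\qquad 0\le e_i<1,\tag{1}$$

with $D_i^u$ nondecreasing along each scenario. We refer to $e_i$ as the effectiveness and to $b_i$ as the price.

**Definition 1.** *An attempt $(i,u,s,c)$ executes activity $i$ at node $u$, with start time $s\ge0$ and expenditure $c\ge0$. It finishes at time $s+\tau_i^u(c)$. A policy is a finite set of attempts such that:*

1. *every scenario contains an attempt of every activity;*
2. *if $(i,u,s,c)$ is an attempt, then each predecessor of $i$ has an attempt at a node $v\preceq u$ that finishes by time $s$; and*
3. *the decision time of each attempt lies in the interval of its node.*

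The three models differ in the meaning of the decision time and in the number of attempts allowed.

| Model | Decision time | Attempts per activity and scenario |
|---|---|---|
| (C) committed | start time | exactly one |
| (R) restart | start time | one or more |
| (E) end-time | finish time | exactly one |

Policies are nonanticipative because attempts belong to nodes. Model (R) never needs attempts to run in parallel: a finish time is known when the attempt starts, so the slower of two attempts can be abandoned. For $K=1$, (C) and (E) are models (2) and (35) of Yang and Morton, with positive durations attached to activities and ties resolved consistently as in their hypothesis (24).

An activity's completion time in $\omega$ is the earliest finish time of its attempts in $\omega$. The span $T^\omega(\pi)$ is the largest completion time, and $z(\pi)=\sum_\omega p^\omega T^\omega(\pi)$. Policy $\pi$ *has budget* $B$ if

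$$\sum_{u\in\omega}\sum_{i\in I}c^\pi_{iu}\le B\qquad\forall\,\omega\in\Omega .$$

In each model, $z^*$ denotes the infimum of $z(\pi)$ over policies with budget $B$.

**Definition 2.** *A $(\beta,\rho)$-approximation for a model returns a policy of that model with budget $\beta B$ and expected span at most $\rho z^*$, in time polynomial in the size of the input, which includes the tree.*

We repeatedly use the following consequence of condition 3. For $u\in\omega$,

$$\text{an attempt in }\omega\text{ with decision time less than }\bar H_u\text{ belongs to a node }v\preceq u.\tag{2}$$

Likewise, an attempt in $\omega$ with decision time greater than $\underline H_u$ belongs to a node $v\succeq u$.

## 3 Hardness of Approximation

Throughout this section $\rho=2^{|I|+|\mathcal N|}$ and scenarios are equally likely. Both constructions are simple instances, and both use one large duration $\Gamma$, on which $|I|$ and $|\mathcal N|$ do not depend.

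### 3.1 The Budget Must Grow Linearly

Dinur et al. (2005) prove that, for all $k\ge3$ and $\varepsilon>0$, it is NP-hard to distinguish $k$-uniform hypergraphs having a vertex cover with at most a fraction $1/(k-1)+\varepsilon$ of the vertices from those in which every cover has at least a fraction $1-\varepsilon$.

Fix $K\ge8$ and let $m=\lceil K/2\rceil$. From a SAT formula we can therefore compute, for $k=1,\dots,m$, a $k$-uniform hypergraph $G_k$ and a rational $q_k>0$ such that:

- if the formula is satisfiable, then $G_k$ has a cover $U_k$ with $|U_k|\le q_k$;
- otherwise, every cover of $G_k$ has at least $kq_k/2$ vertices.

For $k\le2$ we take a single edge and $q_k=1$.

Let $W=K+2$, $H_0=0$ and $\Delta_{-1}=0$, and define

$$\Lambda_j=W^{j+1},\qquad \Delta_j=\Lambda_0+\dots+\Lambda_j,\qquad H_{j+1}=H_j+2\Delta_j+1 .$$

Summing the geometric series gives

$$(\Lambda_j-1)/\Delta_j=1-1/W.\tag{3}$$

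*The network.* Activities are indexed by words, each of which has a rank. The empty word has rank $m$. A word $\sigma$ of length $j<K$ and rank $k\ge1$ has an extension $\sigma*$ of rank $k$, and an extension $\sigma v$ of rank $k-1$ for each vertex $v$ of $G_k$.

Every word $\sigma$ has a *gate* activity $g_\sigma$, which cannot be crashed. Its initial duration is 1, except that the gate of the empty word lasts $\Lambda_0$. Every extension $\sigma'$ of a word $\sigma$ of length $j$ and rank $k$ has a *link* activity $a_{\sigma'}$ of duration $2\Delta_j$, with arcs $g_\sigma\to a_{\sigma'}\to g_{\sigma'}$. Link $a_{\sigma*}$ cannot be crashed. Link $a_{\sigma v}$ has effectiveness $1/2$ and price $(k-1)!/q_k$. The budget is $B=K(m-1)!$.

*The tree.* A node of depth $j<K$ has interval $[H_j,H_{j+1}]$, and the leaves have depth $K$. Each node of depth $j$ has a set of *exposed* words of length $j$. At the root, the empty word is exposed.

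To form a child, we drop the exposed words of rank zero and treat each exposed word $\sigma$ of rank $k\ge1$ in one of two ways. We either *keep* it, replacing it by $\sigma*$, or *split* it, replacing it by the $k$ words $\sigma v$ with $v$ in some edge of $G_k$. Every combination of choices gives a child, which is a disruption node. A disruption at depth $j$ lengthens the gate of each exposed word, to $\Lambda_j$ if its rank is positive and to $\Gamma$ if its rank is zero.

Give a word of rank $k$ the weight $k!$. Keeping and splitting preserve total weight, so no node exposes more than $m!$ words. Hence, for fixed $K$, the network and the tree have polynomial size.

**Lemma 1.** *If the formula is satisfiable, then $z^*\le H_K+\Delta_K$ in each of the three models.*

*Proof of Lemma 1.* We classify words as safe or unsafe as the scenario unfolds. The empty word is unsafe. A word $\sigma$ of length $j$ and rank $k$ is scheduled as follows.

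- If $\sigma$ is safe, its gate runs over $[H_j-1,H_j]$, ahead of disruption $j$. Its outgoing links run uncrashed over $[H_j,H_{j+1}-1]$, and all its extensions are safe.
- If $\sigma$ is unsafe, its gate starts at $H_j+\Delta_{j-1}$ and its outgoing links start at $H_j+\Delta_j$. If $\sigma$ is also exposed, we fully crash $a_{\sigma v}$ for $v\in U_k$. Crashed links finish at $H_{j+1}-1$, and their words are safe. The other links finish before $H_{j+1}+\Delta_j$, and their words are unsafe.

An exposed word of rank zero is safe, because $U_1$ contains the only vertex of $G_1$. So an unsafe gate lasts at most $\Lambda_j$, and all precedence relations hold. Each decision uses only disruptions that have occurred by the activity's start, and no activity's duration changes while it runs. The schedule is therefore a policy in every model, with span at most $H_K+\Delta_K$.

Let $\Phi_j$ be the sum of $(\operatorname{rank}\sigma-1)!$ over the unsafe exposed words at depth $j$. The links leaving words of length $j$ cost at most $\Phi_j$. Splitting an unsafe word of rank $k\ge2$ leaves at most $k-1$ unsafe words, each contributing $(k-2)!$, and splitting one of rank 1 leaves none. Thus $\Phi_j\le\Phi_0=(m-1)!$, and the total cost is at most $B$. □

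**Lemma 2.** *If the formula is unsatisfiable, then in each model every policy with budget $KB/8$ has span at least $\Gamma$ in some scenario.*

*Proof of Lemma 2.* Fix such a policy. We build a path $u_0,u_1,\dots$ from the root with the following invariant: if $\sigma$ is exposed at $u_j$, then every attempt of $g_\sigma$ in a scenario through $u_j$ belongs to a node $v\succeq u_j$ and starts no earlier than $H_j$. This holds at the root. If a word of rank zero is ever exposed, the invariant proves the lemma. Assume that this does not happen.

Let $j<K$, and let $\sigma$ be exposed at $u_j$, with rank $k$. Call an extension $\sigma'$ *rescued* if $a_{\sigma'}$ has an attempt, at $u_j$ or an ancestor, that finishes by $H_{j+1}$. By the invariant this attempt starts no earlier than $H_j+\Lambda_j$, so it is shortened by at least $\Lambda_j-1$. Hence $\sigma*$ is not rescued, and by (3) rescuing $\sigma v$ costs at least $(1-1/W)(k-1)!/q_k$.

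If the vertices $v$ with $\sigma v$ rescued form a cover of $G_k$, we keep $\sigma$. The policy has then paid at least $(1-1/W)k!/2$ for the links leaving $\sigma$. Otherwise we split $\sigma$ along an edge containing none of these vertices. These choices define $u_{j+1}$, and no word $\sigma'$ exposed there is rescued. Consequently, in a scenario through $u_{j+1}$, every attempt of $a_{\sigma'}$ either belongs to a node $v\succeq u_{j+1}$ or finishes after $H_{j+1}$. In both cases an attempt of $g_{\sigma'}$ that follows it satisfies the invariant.

The exposed weight equals $m!$ at every depth. The sum of weight times rank starts at $m\cdot m!$, never falls below $m!$, and decreases by the weight of each word that is split. Over the $K$ steps, the split words therefore have total weight at most $(m-1)m!$, and the kept words at least $(K-m+1)m!$. Since $m(K-m+1)\ge K(K+2)/4$, the policy pays at least

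$$\Big(1-\frac1W\Big)\frac{(K-m+1)\,m!}{2}=\frac{K+1}{K+2}\cdot\frac{m(K-m+1)}{2K}\,B\ \ge\ \frac{K+1}{8}\,B$$

in this scenario, a contradiction. □

**Theorem 3.** *Fix $K\ge8$. Unless P = NP, none of the models (C), (R) and (E) has a $(K/8,\,2^{|I|+|\mathcal N|})$-approximation. This holds even for simple instances with deterministic disruption times and $e_i\in\{0,1/2\}$.*

*Proof of Theorem 3.* Take $\Gamma=\rho|\Omega|(H_K+\Delta_K)+1$, which has polynomial encoding length. By Lemmas 1 and 2, the returned policy has expected span at most $\rho(H_K+\Delta_K)$ if and only if the formula is satisfiable. □

### 3.2 Two Disruptions in the Committed Model

Fix an integer $\beta\ge1$ and let $r=4\beta$. Let $G$ be a graph on $n$ vertices, and let $M\le n$ be a positive integer. For each vertex $v$ we create two activities, $a_v\to g_v$. In the notation of (1), their initial parameters $(D,e,b)$ are $(16,\,1/2,\,1/r)$ and $(1/2,\,1-1/\Gamma,\,1)$, respectively, where $\Gamma\ge16$. The budget is $B=2$.

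The tree has a root $u_1$ followed by quiet nodes $u_2,\dots,u_M$, where $u_m$ has interval $[4m-4,4m]$. Disruptions occur as follows.

- For every $m$ and every $r$-clique $Q$ of $G$, scenario $(m,Q)$ leaves $u_m$ through a disruption at time $4m$ that lengthens $g_v$, $v\in Q$, to 1. A second disruption, at time $4m+10$, lengthens the same activities to $\Gamma$.
- One further scenario, $\omega_0$, leaves $u_M$ through a disruption that lengthens every $a_v$ to $\Gamma$.

**Lemma 4.** *In model (C):*

1. *If $G$ is $M$-colorable, then $z^*\le4M+17$.*
2. *From a policy with budget $\beta B$ and all spans below $\Gamma/2$, one can read off a partition of all but $2r^2$ vertices into $M$ sets, none of which contains an $r$-clique.*

*Proof of Lemma 4.* For part 1, if $v$ has color $m'$, start $a_v$ uncrashed at node $u_{m'}$ at time $4m'-3$. In scenario $(m,Q)$, start all remaining $a_v$ at time $4m$, and fully crash those with $v\in Q$. This costs at most 1. Start each $g_v$ as soon as $a_v$ finishes.

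If $v\in Q$ does not have color $m$, then $g_v$ starts by time $4m+9$ and lasts at most 1. At most one $v\in Q$ has color $m$, and we crash its $g_v$ to duration 1 at cost 1. The policy has budget 2, and every span is at most $4M+17$.

For part 2, scenario $\omega_0$ forces each $a_v$ to be attempted at one of $u_1,\dots,u_M$. Group the vertices by this node. Discard $v$ if $a_v$ is shortened by 2 or more. Each discarded vertex costs at least $1/(4r)$ in $\omega_0$, so there are at most $8\beta r=2r^2$ of them.

Suppose that an $r$-clique $Q$ remains in group $m$. In scenario $(m,Q)$, the only attempt of $a_v$ for $v\in Q$ finishes after $(4m-4)+14=4m+10$. Thus all $g_v$, $v\in Q$, start after the second disruption. One of them receives at most $2\beta/r=1/2$ and lasts at least $\Gamma/2$, a contradiction. □

**Theorem 5.** *Fix $\beta\ge1$. Unless P = NP, model (C) with $K=2$ has no $(\beta,\,2^{|I|+|\mathcal N|})$-approximation, even for simple instances.*

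*Proof of Theorem 5.* We may assume that $\beta$ is an integer. Run the algorithm for $M=1,\dots,n$ with $\Gamma=2\rho|\Omega|(4M+17)+1$, and take the least $M$ for which all spans are below $\Gamma/2$. By part 1 of Lemma 4, this $M$ is at most the chromatic number $\chi(G)$. Form the partition in part 2.

By the constructive Ramsey bound of Erdős and Szekeres (1935), a graph with $q$ vertices and no $r$-clique has an independent set of size $\lfloor q^{1/(r-1)}\rfloor$ that can be found in polynomial time. Removing such sets repeatedly colors each group with $O(n^{1-1/(r-1)})$ colors. Giving each discarded vertex its own color, we color $G$ with $O(\chi(G)\,n^{1-1/(r-1)})$ colors. However, approximating the chromatic number within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman 2007). □

## 4 Illustrative Examples

The first example motivates the cuts of Section 5. The second shows why the committed model needs separate treatment even when $K=1$.

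**Example 1.** *Consider two activities in series in model (C). The first lasts $2-\min\{c,1\}$. The second cannot be crashed, and a certain disruption at time $3/2$ lengthens it from 1 to $\Gamma>1$. The best span with expenditure $c\le1$ is $3-c$ for $c\ge1/2$, and $\Gamma+2-c$ for $c<1/2$. No tangent taken at a point $c<1/2$ is a valid lower bound.*

*Fix instead $w\in(0,1/2)$. A policy with span below $\Gamma+2-w$ must spend more than $w$, so every policy satisfies*

$$T\ge(\Gamma+2-w)(1-c/w).$$

*This cut says nothing at $c=w$. At $c=\delta w$, however, it certifies a fraction $1-\delta$ of the span that $w$ achieves.* □

**Example 2.** *A single activity lasts $\kappa\ge2$ and cannot be crashed. At time 1 a disruption changes its duration to $\kappa^2$ with probability $1/\kappa$, and to 1 otherwise. A committed policy has expected span at least $\kappa$, whether it starts or waits. A policy that starts at time zero, and restarts on good news, has expected span below 3.* □

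## 5 A Decomposition Algorithm

In Sections 5.1–5.3 the model is (R) or (E). Fix a rational $\alpha\in(0,1]$, and let

$$\delta=\frac{\alpha}{6K-1},\qquad B'=\frac{6K}{6K-1}B,\qquad d=|I||\mathcal N|,\qquad\eta=\frac{B'-B}{2d}.$$

The master problem chooses only expenditures, from the polytope

$$X=\Big\{c\in\mathbb R^{I\times\mathcal N}:\ c_{iu}\ge\eta\ \ \forall\, i,u,\quad\sum_{u\in\omega}\sum_{i\in I}c_{iu}\le B'\ \ \forall\,\omega\in\Omega\Big\}.$$

From any rational $\hat c\in X$ we derive a policy $\hat\pi$ and a cut.

### 5.1 Phases and Allowances

Define the *level* of node $u$ as

$$\Big\lceil\frac K{B'}\sum_{v\preceq u}\sum_{i\in I}\hat c_{iv}\Big\rceil\in\{1,\dots,K\}.$$

Join each quiet node to its parent if the two have the same level. The resulting components are descending paths, which we call *phases*. Duration functions are constant within a phase. For a phase $P$ and any $u\in P$, the *allowance* of activity $i$ and the resulting duration are

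$$w_i^P=\frac1\delta\sum_{v\in P}\hat c_{iv}>0,\qquad L_i^P=\tau_i^u(w_i^P).$$

Algorithm 1 executes every activity as early as these allowances permit.

**Algorithm 1** Constructing $\hat\pi$ from $\hat c$.

Visit the nodes from the root downward. At node $u$, in phase $P$, do the following for each activity $i$ in topological order.

1. Let $r$ be the earliest time by which every predecessor of $i$ finishes an attempt at a node $v\preceq u$. Put $r=0$ if there is no predecessor. Skip $i$ if some predecessor has no such attempt.
2. In model (R): if $r\le\bar H_u$ and $i$ has no attempt at an earlier node of $P$, add $(i,u,\max\{r,\underline H_u\},w_i^P)$.
3. In model (E): if $r+L_i^P\le\bar H_u$ and $i$ has no attempt at an ancestor of $u$, add $(i,u,\max\{r,\underline H_u-L_i^P\},w_i^P)$.

Because $\bar H_u=\infty$ at a leaf, every scenario receives an attempt of every activity. The other conditions of Definition 1 hold by construction, so $\hat\pi$ is a policy.

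**Lemma 6.** *Each scenario meets at most $2K$ phases, and $\hat\pi$ has budget $12KB/\alpha$.*

*Proof of Lemma 6.* A scenario $\omega$ enters a new phase only at the root, at one of at most $K$ disruption nodes, or at one of at most $K-1$ increases in level.

Each activity has at most one attempt per phase. The cost in $\omega$ is therefore at most $1/\delta$ times the total of $\hat c$ over the phases that $\omega$ meets. Nodes in $\omega$ contribute at most $B'$ to this total. Such a phase has nodes outside $\omega$ only if $\omega$ leaves it through a disruption, which happens at most $K$ times. These nodes have the same level as the last node of $\omega$ in the phase, so together they contribute less than $B'/K$. The cost is thus at most $2B'/\delta=12KB/\alpha$. □

**Lemma 7.** *Fix a scenario $\omega$ and a node $u\in\omega$ in phase $P$. Suppose that $\hat\pi$ completes all predecessors of $i$ in $\omega$ by time $s\ge0$. Suppose also that the interval of $u$ contains $s$ in model (R), or $s+L_i^P$ in model (E). Then $\hat\pi$ completes $i$ in $\omega$ by time $s+L_i^P$.*

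*Proof of Lemma 7.* Durations are positive, so the attempts that complete the predecessors have decision times below $\bar H_u$. By (2), the value $r$ computed at $u$ is at most $s$. If an attempt of $i$ is added at $u$, it therefore finishes by $s+L_i^P$.

If none is added in model (R), then an earlier node of $P$ has an attempt of duration $L_i^P$ that starts by $\underline H_u\le s$. If none is added in model (E), then an ancestor has an attempt that finishes by $\underline H_u\le s+L_i^P$. □

### 5.2 Optimality Cuts

Let $S\subseteq I$ be nonempty and let $P$ be a phase. We say that a policy *beats* the pair $(S,P)$ if it contains one attempt of each $i\in S$, all at nodes of $P$, with total duration less than $\sum_{i\in S}L_i^P$.

**Lemma 8.** *For each pair $(S,P)$ we can compute in polynomial time a linear function $\ell$, with nonnegative coefficients, such that $\ell(\hat c)\le\delta$, and $\ell(c^\pi)>1$ for every policy $\pi$ that beats $(S,P)$.*

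*Proof of Lemma 8.* Let $-\mu_i\le0$ be a subgradient at $w_i^P$ of the duration function of $i$ in $P$. Suppose that $\pi$ beats the pair with expenditures $x_i\le\sum_{u\in P}c^\pi_{iu}$. By convexity,

$$\sum_{i\in S}L_i^P>\sum_{i\in S}\big(L_i^P-\mu_i(x_i-w_i^P)\big),$$

so $\sum_{i\in S}\mu_ix_i>\sum_{i\in S}\mu_iw_i^P$. If all $\mu_i$ vanish, no policy beats the pair, and we take $\ell=0$. Otherwise we take

$$\ell(c)=\frac{\sum_{i\in S}\mu_i\sum_{u\in P}c_{iu}}{\sum_{i\in S}\mu_iw_i^P},$$

for which $\ell(\hat c)=\delta$ and $\ell(c^\pi)>1$. □

The next result is the core of the method. Its bound does not depend on the length of the critical path or on the number of possible disruption times.

**Proposition 9.** *For each scenario $\omega$ we can list in polynomial time at most $6K-1$ pairs, such that every policy $\pi$ with $T^\omega(\pi)<T^\omega(\hat\pi)$ beats one of them.*

*Proof of Proposition 9.* Let $P_1,\dots,P_J$ be the phases that $\omega$ meets, in order. The nodes of $P_j\cap\omega$ cover a time interval $[A_j,A_{j+1}]$, where $0=A_1\le\dots\le A_J<A_{J+1}=\infty$.

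Start from an activity that $\hat\pi$ completes last in $\omega$, and repeatedly step back to a predecessor that it completes last. This gives a path $i_1,\dots,i_m$, where $i_1$ has no predecessor, with completion times $t_1<\dots<t_m=T^\omega(\hat\pi)$. Put $t_0=0$. All predecessors of $i_l$ are complete by $t_{l-1}$. We call $W_l=[t_{l-1},t_l)$ the *window* of $i_l$.

Let $S_j$ be the set of path activities whose windows lie in the open interval $(A_j,A_{j+1})$. These activities are consecutive on the path. The window of any other path activity contains some $A_j$, and we call that activity *crossing*. The nonempty sets $S_j$ and the single crossing activities divide the path into *blocks*. For each $j$ we list:

- the pair $(S_j,P_j)$, if $S_j$ is nonempty; and
- the pair $(\{i_l\},P_j)$, whenever $W_l$ contains $A_j$ or $A_{j+1}$.

The windows are disjoint and $A_{J+1}=\infty$, so by Lemma 6 the list has at most $3J-1\le6K-1$ pairs.

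Now let $T^\omega(\pi)<T^\omega(\hat\pi)$. Let $s_l$ and $f_l$ be the start and finish times of the attempt with which $\pi$ completes $i_l$ in $\omega$, and put $f_0=0$. Then $f_{l-1}\le s_l<f_l$ for all $l$, and $f_m<t_m$. Let $i_a,\dots,i_b$ be the first block with $f_b<t_b$. By this choice,

$$t_{a-1}\le s_a<f_b<t_b.\tag{4}$$

*Case 1: the block is some $S_j$.* By (4), the attempts of $\pi$ on this block start and finish within $(A_j,A_{j+1})$, so they belong to nodes of $P_j$. For $a\le l\le b$ we have $t_l-t_{l-1}\le L_{i_l}^{P_j}$. Indeed, otherwise both $t_{l-1}$ and $t_{l-1}+L_{i_l}^{P_j}$ would lie in $[A_j,A_{j+1}]$, and Lemma 7 with $s=t_{l-1}$ would give a contradiction. The total duration of these attempts of $\pi$ is therefore at most

$$f_b-s_a<t_b-t_{a-1}\le\sum_{i\in S_j}L_i^{P_j},$$

and $\pi$ beats $(S_j,P_j)$.

*Case 2: the block is a crossing activity $i_l$.* Let $P_j$ be the phase of its attempt under $\pi$. By (4), the decision time of this attempt lies in $W_l\cap[A_j,A_{j+1}]$. The interval $W_l$ is not contained in $(A_j,A_{j+1})$, so it contains $A_j$ or $A_{j+1}$. Hence $(\{i_l\},P_j)$ is on the list.

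Write $L=L_{i_l}^{P_j}$, and suppose that $f_l-s_l\ge L$. Apply Lemma 7 with $s=s_l$ in model (R), or with $s=f_l-L\ge s_l$ in model (E). In both cases we obtain $t_l\le f_l$, contradicting (4). So $f_l-s_l<L$, and $\pi$ beats the pair. □

Let $\ell^\omega$ be the sum of the functions of Lemma 8 over the list for $\omega$. Then

$$\ell^\omega(\hat c)\le\alpha,\qquad\text{and}\qquad T^\omega(\pi)<T^\omega(\hat\pi)\ \Longrightarrow\ \ell^\omega(c^\pi)>1.\tag{5}$$

Since $\ell^\omega(c^\pi)\ge0$, every policy satisfies $T^\omega(\pi)\ge T^\omega(\hat\pi)(1-\ell^\omega(c^\pi))$. Our optimality cut is the affine function

$$\Psi(c)=\sum_{\omega\in\Omega}p^\omega\,T^\omega(\hat\pi)\big(1-\ell^\omega(c)\big).\tag{6}$$

It is nonincreasing in each coordinate, and

$$\Psi(c^\pi)\le z(\pi)\ \text{ for every policy }\pi,\qquad\Psi(\hat c)\ge(1-\alpha)\,z(\hat\pi).\tag{7}$$

### 5.3 Convergence in Polynomial Time

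We select master solutions by the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1), which we use in the following form. The method takes a dimension $d$ and rationals $R,\nu>0$. It queries rational points, and each query is answered by a closed rational halfspace whose boundary contains the point. The number and encoding lengths of the queries are polynomial in $d$ and in the encoding lengths of $R$ and $\nu$. The remaining work is polynomial in these quantities and the lengths of the answers. If a closed convex subset of the ball of radius $R$ about the origin lies in every halfspace, then it lies in a final ellipsoid of volume at most $\nu$.

**Algorithm 2** Decomposition algorithm for models (R) and (E).

1. Run the ellipsoid method with $R=dB'$ and $\nu=\eta^d/2$, answering each query $\hat c$ by step 2 or 3.
2. If $\hat c\notin X$, answer with a violated constraint of $X$, translated to pass through $\hat c$.
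3. If $\hat c\in X$, construct and record $\hat\pi$ by Algorithm 1, and form the cut (6). If $\Psi$ is constant, go to step 4. Otherwise answer with $\{c:\Psi(c)\le\Psi(\hat c)\}$.
4. On termination, output the recorded policy with the smallest expected span.

**Theorem 10.** *Under the assumptions of Section 2, for every $K\ge1$ and rational $\alpha\in(0,1)$, Algorithm 2 is a $\big(12K/\alpha,\ 1/(1-\alpha)\big)$-approximation for model (R) and for model (E). Its running time is polynomial in the size of the instance and the encoding length of $\alpha$.*

*Proof of Theorem 10.* Each query is answered in polynomial time, and Lemma 6 bounds the budget of every recorded policy.

Let $\pi$ be any policy with budget $B$. The cube $Q=c^\pi+[\eta,2\eta]^d$ lies in $X$, and hence in the ball of radius $R$. Suppose that no recorded policy satisfies $(1-\alpha)z(\hat\pi)\le z(\pi)$. Then by (7), at each execution of step 3 and for all $c\in Q$,

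$$\Psi(c)\le\Psi(c^\pi)\le z(\pi)<(1-\alpha)z(\hat\pi)\le\Psi(\hat c).$$

So $\Psi$ is never constant, and every answer contains $Q$. But $Q$ has volume $\eta^d>\nu$, a contradiction. The output does not depend on $\pi$, and so its expected span is at most $z^*/(1-\alpha)$. □

Taking $\alpha=\varepsilon/(1+\varepsilon)$ gives the first row of Table 1. Together with Theorem 3, this shows that in models (R) and (E) the budget factor needed for any fixed ratio above 1 is $\Theta(K)$, unless P = NP. Every committed policy is also a policy of model (R), so the guarantee for (R) holds against the best committed policy as well.

The same cuts handle other objectives.

**Corollary 11.** *In models (R) and (E):*

1. *Theorem 10 holds for the objective $\sum_\omega p^\omega\phi^\omega(T^\omega)$, where each $\phi^\omega$ is nonnegative and nondecreasing, with rational values computable in polynomial time. An example is the probability of missing a deadline.*
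2. *One can compute in polynomial time a policy with budget $12KB$ whose worst-case span is at most that of every policy with budget $B$.*

*Proof of Corollary 11.* For part 1, replace $T^\omega(\hat\pi)$ by $\phi^\omega(T^\omega(\hat\pi))$ in (6). Then (7) again follows from (5).

For part 2, take $\alpha=1$, use $\Psi=1-\ell^\omega$ for a scenario maximizing $T^\omega(\hat\pi)$, and output the recorded policy with the smallest worst-case span. If $\pi$ has a smaller worst-case span than $\hat\pi$, then (5) gives $\Psi(c^\pi)<0\le\Psi(\hat c)$, and the volume argument applies as before. □

### 5.4 One Disruption in the Committed Model

Let $K=1$, so that $\delta=\alpha/5$. The quiet nodes below a disruption node can be merged with it, and so we assume that each disruption node is a leaf. We call all other nodes *nominal*. The nominal nodes form one phase, and each disruption leaf is a phase.

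A committed policy may need to delay a start. We therefore add master variables $y_{iu}\in[0,1]$ at the non-leaf nodes, and fix $y_{iu}=1$ at the leaves. For a committed policy, let $y_{iu}^\pi$ indicate whether $i$ has an attempt at a node $v\preceq u$. Given $(\hat c,\hat y)$, we replace steps 2 and 3 of Algorithm 1 by the following rule:

> If $r\le\bar H_u$, $\hat y_{iu}\ge1/2$, and $i$ has no attempt at an ancestor of $u$, add $(i,u,\max\{r,\underline H_u\},w_i^P)$.

The result $\hat\pi$ is a committed policy, and the proof of Lemma 6 applies unchanged.

**Theorem 12.** *Under the assumptions of Section 2, for every rational $\alpha\in(0,1/2)$, model (C) with $K=1$ has a $\big(12/\alpha,\ 2/(1-2\alpha)\big)$-approximation.*

*Proof of Theorem 12.* Fix $\omega$ and write $\hat T=T^\omega(\hat\pi)$. An activity that $\hat\pi$ starts strictly after the beginning of its node's interval starts when a predecessor finishes. Trace such predecessors backward from an activity that finishes at $\hat T$. We obtain a path $i_1,\dots,i_m$, where $i_l$ is attempted at node $u_l$ and runs over $[t_{l-1},t_l]$. Here $t_0=\underline H_{u_1}$, and $t_{l-1}>\underline H_{u_l}$ for $l\ge2$.

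If $u_1$ is the root, put $Y=0$. Otherwise put $Y=y_{i_1v}$, where $v$ is the parent of $u_1$. By (2), $i_1$ was ready at $v$. It was not started there, so $Y<1/2$ at $\hat y$. A policy with $Y=0$ attempts $i_1$ at $u_1$ or below, and hence no earlier than $t_0$.

Let $i_1,\dots,i_k$ be the path activities that $\hat\pi$ attempts at nominal nodes. If $k\ge1$, put $L=t_k-t_{k-1}$ and $Z=y_{i_ku_k}$, so that $Z\ge1/2$ at $\hat y$. If $k=0$, put $L=0$ and $Z=1$.

Consider three pairs, omitting any whose set is empty or undefined: $\{i_1,\dots,i_{k-1}\}$ with the nominal phase, $\{i_k\}$ with the nominal phase, and the *tail* $\{i_{k+1},\dots,i_m\}$ with the disruption leaf of $\omega$. Let $\ell$ be the sum of their functions from Lemma 8. We claim that every committed policy $\pi$ satisfies, at $(c^\pi,y^\pi)$,

$$T^\omega(\pi)\ge(1-Y)(\hat T-L)+ZL-\hat T\,\ell(c).\tag{8}$$

If $\pi$ beats one of the pairs, the right-hand side is negative. So assume that it beats none.

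If $k=0$ and $Y=0$, then $\pi$ attempts the whole path at the leaf, starting no earlier than $t_0$, and so $T^\omega(\pi)\ge\hat T$. If $Y=1$, we need only $T^\omega(\pi)\ge ZL$. This holds because, for $k\ge1$, the value $Z=1$ means that $i_k$ is attempted at a nominal node, where it lasts at least $L$.

It remains to consider $k\ge1$ and $Y=0$. Then $\pi$ starts $i_k$ no earlier than $t_{k-1}$. This is immediate for $k=1$. For $k\ge2$, an earlier start would by (2) place the attempts of $i_1,\dots,i_{k-1}$ at nominal nodes and within $[t_0,t_{k-1})$, beating the first pair. There are now two possibilities.

- The attempt of $i_k$ is nominal. It then finishes no earlier than $t_k$. If the tail is nonempty, $t_k$ exceeds the disruption time, so the tail is attempted at the leaf and takes at least $\hat T-t_k$. Hence $T^\omega(\pi)\ge\hat T$.
- The attempt of $i_k$ is at the disruption leaf. Then $Z=0$, and the tail is also attempted there. Hence $T^\omega(\pi)\ge t_{k-1}+\hat T-t_k=\hat T-L$.

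This proves (8). Let $\Psi(c,y)$ be the expectation over $\omega$ of its right-hand side. Then $\Psi$ is affine and nonincreasing in $c$, and

$$\Psi(c^\pi,y^\pi)\le z(\pi),\qquad\Psi(\hat c,\hat y)\ge\Big(\frac12-\frac{3\alpha}5\Big)z(\hat\pi).$$

Moreover, changing every coordinate of $y$ by at most $\zeta$ changes $\Psi$ by at most $\zeta z(\hat\pi)$.

For a policy $\pi$ with budget $B$, let $Q$ be the box of points with $c\in c^\pi+[\eta,2\eta]^d$, $0\le y\le1$ and $\|y-y^\pi\|_\infty\le2\alpha/5$. If $(1/2-\alpha)z(\hat\pi)>z(\pi)$, then on $Q$,

$$\Psi(c,y)\le z(\pi)+\frac{2\alpha}5z(\hat\pi)<\Psi(\hat c,\hat y).$$

Run Algorithm 2 in the variables $(c,y)$, with the added constraints $0\le y\le1$, with $R=d(B'+1)$, and with $\nu=(2\alpha\eta/5)^d/2$. This value of $\nu$ is below the volume of $Q$. As in the proof of Theorem 10, some recorded policy satisfies $(1/2-\alpha)z(\hat\pi)\le z(\pi)$. □

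## 6 Conclusions

We have shown, assuming P ≠ NP, that crashing under $K$ disruptions becomes approximable in polynomial time when the budget is multiplied by a factor of order $K$, and not for any smaller order. This requires that work in progress can be restarted or revised. When starts are irrevocable, a constant factor suffices for one disruption and no constant factor suffices for two.

Several questions remain. For large ratios, the budget factor in models (R) and (E) lies between $K/8$ and about $12K$, and we have not determined the constant. Nor have we shown that the dependence on $\varepsilon$, or the ratio 2 in Theorem 12, is best possible. Our running times are polynomial in the size of the scenario tree, which may itself grow exponentially with $K$, and we do not treat distributions given only by a simulator. Finally, the cuts (6) are valid for every policy of their model and contain no big-$M$ constants. Whether they strengthen exact branch-and-cut methods in practice has yet to be tested.

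## References

J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, 32(1):44–63, 2018.

R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, pages 106–115, 2000.

C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4):837–851, 2004.

P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45(2):302–306, 1997.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

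D. R. Fulkerson. A network flow computation for project cost curves. *Management Science*, 7(2):167–178, 1961.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. Gupta, V. Nagarajan, and V. V. Vazirani. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445, 2013.

J. E. Kelley. Critical-path planning and scheduling: Mathematical basis. *Operations Research*, 9(3):296–320, 1961.

T. Klastorin and G. Mitchell. Optimal project planning under the threat of a disruptive event. *IIE Transactions*, 45(1):68–80, 2013.

J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pages 771–782, 1992.

J. Salmerón, R. K. Wood, and D. P. Morton. A stochastic program for optimizing military sealift subject to attack. *Military Operations Research*, 14(2):19–39, 2009.

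M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23(4):909–929, 1998.

O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013.

F. Wu, E. Demeulemeester, and J. Matuschke. The project scheduling interdiction problem with delay groups. arXiv:2608.27386, 2026.

H. Yang and D. P. Morton. Optimal crashing of an activity network with disruptions. *Mathematical Programming*, 194:1113–1162, 2022.

H. Yang and H. Nagarajan. Optimal power flow in distribution networks under N–1 disruptions: A multistage stochastic programming approach. *INFORMS Journal on Computing*, 34(2), 2022.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
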